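# Signed Splitting Steepest Descent Reaches Zero Loss with an Optimal Number of Splittings

Claude

*Autonomous unpublished manuscript*

## Abstract

Growing a neural network during training is useful only if the growth stops early. Wu, Ye, Lei, Lee and Liu proposed *signed splitting steepest descent (S3D)* and proved that it fits $n$ points in $\mathbb R^d$ to loss $\eta$ after $O((n/(d\eta))^{3/2})$ splittings. In this work, we remove the dependence on $\eta$ and reduce the exponent from $3/2$ to $1$. The idea is that once enough offspring of both signs lie near their ancestor, the parametric loss has no spurious local optimum there, and no further splitting is needed.

For Gaussian inputs with $d\le n\le(\frac12-\delta)d^2$ and arbitrary polynomially bounded labels, S3D with trust-region parametric updates starts from one neuron, splits $O(n/d+\log n)$ times, and converges linearly to zero loss. This is optimal up to a constant when $n\ge d\log d$. For generic inputs and analytic non-polynomial activations, $O(n/d)$ splittings suffice for every $n\ge d$, given $\lceil 16n/d^2\rceil$ initial neurons and a large enough weight budget. We also obtain a bound logarithmic in $1/\eta$ for arbitrary parametric updates, and a global result for quadratic activations.

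## 1 Introduction

A one-hidden-layer network needs about $n/d$ neurons to interpolate $n$ arbitrary labels in dimension $d$. Networks of this order of size exist [3, 4, 5]. It is a different question whether a method that chooses its own width by local descent will stop at this size.

Splitting steepest descent [1] is such a method. It trains the parameters until progress stalls, and then replaces a neuron by several nearby copies. Wu et al. [2] allowed the copies to carry negative weights. The resulting algorithm, S3D, makes progress whenever the *splitting matrix* of some neuron is nonzero, which gives a guarantee of $O((n/(d\eta))^{3/2})$ splittings for loss $\eta$. This bound diverges as $\eta\to0$, is superlinear in $n/d$, and requires $n\le d(d+1)/2$.

That analysis measures the immediate gain of each splitting. This work uses a lasting effect instead. Nearby neurons of opposite signs have nearly opposite splitting matrices, up to scale. Each large eigenvalue therefore supplies a direction of negative curvature to every neuron of one of the two signs. When there are more than $n$ such directions, some combination of them leaves all $n$ predictions unchanged to first order and decreases the loss to second order. We prove that the relevant matrices have $\Omega(d)$ large eigenvalues, uniformly over the residuals at which training could stall. Hence $O(n/d)$ offspring are enough. Signed splittings also make the offspring heavy, which keeps them near their ancestor for the rest of training.

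Our main result is Theorem 6. It keeps the optimal quartet splitting of [2] and, as in the analysis there, never trains the output weights. Unlike that analysis, it prescribes the parametric optimizer. Theorems 1 and 8 give improvements that do not prescribe it. All proofs are in the Appendix.

## 2 Background: Signed Splitting Steepest Descent

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, with $n\ge d$. Let $y\in\mathbb R^n$ be the labels and let $\sigma\in C^3(\mathbb R)$. For a network $f(x)=\sum_{i=1}^m w_i\sigma(\theta_i^\top x)$, write

$$
\phi(\theta)=n^{-1/2}\big(\sigma(\theta^\top x_\ell)\big)_{\ell=1}^n,\qquad e=\sum_i w_i\phi(\theta_i)-n^{-1/2}y,\qquad L=\tfrac12\|e\|^2 .
$$

We put $E=\|e\|$, and denote initial values by $E_0$ and $L_0$. For $u\in\mathbb R^n$, let $g_u(\theta)=\langle u,\phi(\theta)\rangle$. Then

$$
\nabla g_u(\theta)=n^{-1/2}\sum_\ell u_\ell\sigma'(\theta^\top x_\ell)x_\ell,\qquad
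\nabla^2 g_u(\theta)=n^{-1/2}\sum_\ell u_\ell\sigma''(\theta^\top x_\ell)x_\ell x_\ell^\top .
$$

The splitting matrix of neuron $i$ is $S_i=w_i\nabla^2g_e(\theta_i)$. For a displacement $\Delta=(\Delta_i)$ of the parameters, let $J\Delta=\sum_iw_iD\phi(\theta_i)\Delta_i$. With the weights $w_i$ fixed,

$$
\nabla L[\Delta]=\langle e,J\Delta\rangle,\qquad \nabla^2L[\Delta,\Delta]=\|J\Delta\|^2+\sum_i\Delta_i^\top S_i\Delta_i. \tag{1}
$$

A point is *second-order stationary* if $\nabla L=0$ and $\nabla^2L\succeq0$.

**Quartet Splitting.** Fix a weight budget $c>1$ and put $c_\pm=(c\pm1)/4$. The optimal scheme of [2] replaces a neuron $(w,\theta)$ with splitting matrix $S$ by the four neurons

$$
(c_+w,\ \theta\pm\epsilon v),\qquad(-c_-w,\ \theta\pm\epsilon v'). \tag{2}
$$

Here $v$ is a unit eigenvector for $\lambda_{\min}(S)$ if this eigenvalue is negative, and $v=0$ otherwise. Likewise, $v'$ is a unit eigenvector for $\lambda_{\max}(S)$ if it is positive, and $v'=0$ otherwise. If $S\neq0$, every small enough $\epsilon>0$ decreases the loss. If $S=0$, the loss is unchanged.

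**The Known Guarantee.** Let $\lambda_X$ be the smallest eigenvalue of the matrix $\big((x_\ell^\top x_{\ell'})^2/d^2\big)_{\ell,\ell'}$. If $|\sigma''(\theta^\top x_\ell)|\ge h$ for all $\ell$, then, as observed in [2],

$$
\|\nabla^2g_u(\theta)\|\ \ge\ d^{-1/2}\|\nabla^2g_u(\theta)\|_F\ \ge\ \gamma_0\|u\|,\qquad \gamma_0:=h\sqrt{\lambda_Xd/n}. \tag{3}
$$

The convergence theorem of [2] assumes $\lambda_X>0$ and $c\ge3$. It also assumes that this lower bound on $|\sigma''|$, and an upper bound on the third derivative of $L$, hold along the trajectory. It splits neurons with $|w|\ge1$ and reaches $L\le\eta$ in $O((n/(d\eta))^{3/2})$ splittings, treating $h$, $\lambda_X$, $L_0$ and the smoothness bound as constants.

## 3 Main Method: Splitting Until No Local Optimum Remains

We begin with what can be gained from the step size alone. Write $\log^+=\max(\log,0)$.

**Theorem 1 (Arbitrary Parametric Updates).** *Assume $\lambda_X>0$, $c\ge3$, and $\|D^2\phi\|,\|D^3\phi\|\le B$ everywhere. Suppose that parametric updates keep the weights fixed and do not increase the loss. Suppose that each splitting (2) acts on a neuron with $|w|\ge1$ and $\min_\ell|\sigma''(\theta^\top x_\ell)|\ge h>0$, using*

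$$
\epsilon^2=\min\Big\{\frac{\gamma_0^2}{4B^2},\ \frac{\gamma_0E}{3c|w|B^2}\Big\}.
$$

*Then, for $0<\eta<L_0$, the loss is at most $\eta$ after at most*

$$
\frac{32B^2E_0}{\gamma_0^3}+\frac{36B^2}{\gamma_0^2}\log\frac{L_0}{\eta}+1
$$

*splittings. If $c>3$ and a neuron with the largest $|w|$ is always split, the first term can be replaced by $\lceil\log^+_{c_+}(E_0/\gamma_0)\rceil$.*

With smoothness treated as a constant, as in [2], the last bound is $O(\frac nd\log\frac1\eta)$ for small $\eta$. Such constants can depend on the dimension; the $O(\cdot)$ in Theorem 6 hides no such dependence.

To eliminate $\eta$, we look beyond the extreme eigenvalues of the splitting matrix. Call the initial parameters $\vartheta_1,\dots,\vartheta_K$ the *seeds*, and call the current descendants of a seed its *family*. The main case is $K=1$.

**Definition 2 (Splitting Rank).** Let $H_u$ be the block diagonal matrix with blocks $\nabla^2g_u(\vartheta_k)$. The seeds have *splitting rank $r\ge 1$ with margin $\gamma>0$* if every unit vector $u\in\mathbb R^n$ satisfies at least one of the following:

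- (A) $\|\nabla g_u(\vartheta_k)\|\ge\gamma$ for some $k$;
- (B) $H_u$ has at least $r$ eigenvalues of absolute value at least $\gamma$.

The definition does not involve the labels. By compactness of the sphere, a margin exists exactly when $\operatorname{rank}H_u\ge r$ for every $u\ne0$ at which all $\nabla g_u(\vartheta_k)$ vanish.

From now on, $B\ge\gamma$ bounds $\|D\phi\|$, $\|D^2\phi\|$ and $\|D^3\phi\|$ on the unit balls around the seeds, and $\kappa=\gamma/B\le1$.

**Theorem 3 (No Spurious Local Optima).** *Suppose the seeds have splitting rank $r$, and let $pr>n$. Suppose that for each $k$ the network has $p$ positively weighted and $p$ negatively weighted neurons within distance $\kappa/4$ of $\vartheta_k$, with different neurons used for different seeds. If the network is second-order stationary, then $L=0$.*

No rank condition on $J$ is imposed, and the neurons of a family may coincide.

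**Algorithm.** It remains to keep the neurons near their seeds. Fix $c>3$, assume $E_0>0$, and let $w_{\min}>0$ be the smallest initial $|w_i|$. Set

$$
\tau=\frac{\kappa^3}{400},\qquad W=\frac{2\cdot10^6E_0}{B\kappa^6},\qquad T_0=\Big\lceil\log^+_{c_+}\frac{2W}{w_{\min}}\Big\rceil,\qquad T=\Big\lceil\frac nr\Big\rceil+T_0 .
$$

We measure displacements by $\|\Delta\|_w^2=\sum_i\max(|w_i|,W)\|\Delta_i\|^2$.

> **Algorithm 1: S3D with Trust-Region Updates.** Start from the seeds, and repeat while $L>0$:
>
> **1. Parametric Update.** Let $\Delta$ minimize the second-order Taylor polynomial of $L$ over $\|\Delta\|_w^2\le s^2:=\kappa^2E/(100B)$. If $L(\boldsymbol\theta+\Delta)\le(1-\tau)L(\boldsymbol\theta)$, accept $\Delta$ and skip Step 2. Otherwise discard $\Delta$.
>
> **2. Splitting.** Take a family that has been split least often. Choose any of its neurons with $|w|\ge2W$, or one with the largest $|w|$ if there is none. Apply (2) with any $\epsilon\in(0,\kappa/(8T)]$ that does not increase the loss.

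**Theorem 4 (Finitely Many Splittings).** *Suppose the seeds have splitting rank $r$ with margin $\gamma$. For every $y$, Algorithm 1 splits at most $KT$ times. After $j$ iterations, $L\le(1-\tau)^{j-KT}L_0$. The parameters converge to a network with zero loss and at most $K(3T+1)$ neurons.*

We next show that the splitting rank is large. Let $k_n$ be the largest integer with $k_n(k_n+1)/2<n$, so that $k_n<\sqrt{2n}$.

**Theorem 5 (Size of the Splitting Rank).**

*i) Let $n\le d(d+1)/2$. For almost every $X$, every single seed $\vartheta$ with $\sigma'(\vartheta^\top x_\ell)\sigma''(\vartheta^\top x_\ell)\ne0$ for all $\ell$ has splitting rank $d-k_n$.*

*ii) Fix $\delta\in(0,\frac12)$ and $0<h\le H$, and assume $|\sigma'|,|\sigma''|,|\sigma'''|\le H$ on $\mathbb R$. Let $d\ge d_0(\delta)$ and $n\le(\frac12-\delta)d^2$, and let the $x_\ell$ be independent $\mathcal N(0,I_d)$. With probability at least $1-e^{-d}$, every single seed with $|\sigma'(\vartheta^\top x_\ell)|,|\sigma''(\vartheta^\top x_\ell)|\ge h$ for all $\ell$ has splitting rank $\lceil\delta d/20\rceil$, with $B=H(2n)^3$ and $\kappa=(nH/h)^{-C(\delta)}$.*

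*iii) Let $\sigma$ be real analytic on $\mathbb R$ and not a polynomial. Let $d\ge25$ and $K=\lceil16n/d^2\rceil$. For almost every $(X,\vartheta_1,\dots,\vartheta_K)$, the seeds have splitting rank $\lceil Kd/2\rceil$.*

Combining the last two theorems gives our main result.

**Theorem 6 (Number of Splittings).** *For every label vector, Algorithm 1 converges linearly to zero loss, with the following bounds on the total number of splittings.*

*i) From one neuron with $\sigma''(\vartheta^\top x_\ell)\neq0$ for all $\ell$, on any data with $\lambda_X>0$: at most $n+T_0$.*

*ii) In the setting of Theorem 5 i), with $n<d^2/2$: at most $\lceil n/(d-\sqrt{2n})\rceil+T_0$.*

*iii) On the event of Theorem 5 ii), from one neuron of weight $w_0\neq0$: at most*

$$
\frac{20}{\delta}\cdot\frac nd+O\Big(\log n+\log^+\frac{E_0}{|w_0|}\Big).
$$

*Loss $\eta$ is reached after $\lceil n^{O(1)}\log^+(L_0/\eta)\rceil$ accepted updates. The implied constants depend only on $c$, $\delta$, $h$ and $H$.*

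*iv) In the setting of Theorem 5 iii), for every $n\ge d$: at most $2n/d+K(T_0+1)$. If $c\ge8W/w_{\min}$, this is at most $4n/d+2$.*

For example, take the softplus activation, the initial neuron $(w_0,\vartheta)=(1,0)$, the budget $c=4$, and polynomially bounded labels. Part iii) then gives $O(n/d+\log n)$ splittings. Part iv) covers sample sizes at which $\lambda_X=0$ and the guarantee of [2] does not apply. None of the four parts assumes anything about the trajectory.

**Proposition 7 (Lower Bounds).** *For every $X$ and almost every $y$, a network with zero loss has at least $n/(d+1)$ neurons. If $|\sigma|\le1$ and the weights change only through splittings with budget $c$, then reaching zero loss from one neuron of weight $w_0$ takes at least $\log_c(\|y\|_\infty/|w_0|)$ splittings.*

Thus the order $n/d$ is optimal. For fixed $c$, an additive term logarithmic in the size of the labels is also unavoidable in general.

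For quadratic activations, $\nabla^2g_e$ does not depend on $\theta$. The neurons then need not stay together, and the conclusion becomes global.

**Theorem 8 (Quadratic Activation).** *Let $\sigma(t)=t^2$ and $n\le d(d+1)/2$. Put $p_0=\min\{d,\lceil n/(d-k_n)\rceil\}$, so that $p_0\le\lceil4n/d\rceil$. For almost every $X$ and almost every $y$, every second-order stationary network with more than $p_0$ neurons of each sign has zero loss.*

*Consequently, for any $c>1$ and any parametric optimizer that returns second-order stationary points, S3D reaches zero loss after at most $p_0$ quartet splittings of neurons with nonzero weight.*

**Computational Cost.** Step 1 is a standard trust-region subproblem in $md$ variables. It is solved by an eigendecomposition and a scalar root search [16]. We count iterations in exact arithmetic. In the softplus example, $md=O(n+d\log n)$.

**Remark.** Our results use only the quartet scheme. The triplet scheme of [2] is a valid descent step, but it is not always optimal, as is claimed there. We record the exact value. For a splitting matrix $S$, let $G_3^{-c}$ be the minimum of $\sum_{i=1}^3w_i\delta_i^\top S\delta_i$ subject to $\sum w_i=1$, $\sum|w_i|\le c$, $\sum w_i\delta_i=0$ and $\|\delta_i\|\le1$.

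**Proposition 9 (Triplet Splittings).** *For $c\ge1$,*

$$
G_3^{-c}=\min\Big\{\frac{c+1}2\lambda_{\min},\ \ -\frac{c-1}2\lambda_{\max},\ \ \lambda_{\min}-\frac{c-1}{c+1}(\lambda_{\max}-\lambda_{\min})\Big\}.
$$

The third term, which uses both extreme eigenvectors, is missing in [2]. For $c=3$ and $S=\operatorname{diag}(-1,2)$, it gives $-5/2$ rather than $-2$.

## 4 Related Works

Splitting descent was introduced in [1]. The signed version [2] is the closest earlier work, and we know of no later published improvement of its bound on the number of splittings. The effect of a single splitting on a stationary point has been studied from Fukumizu and Amari [7] to Ding, Li and Sun [8]. Those results describe when a given local minimum becomes a saddle. They do not bound how often training can stall afterwards.

Width of order $n/d$ is known to suffice for interpolation. Bubeck et al. [3] construct ReLU interpolants with $4\lceil n/d\rceil$ neurons, and give an incremental method with $O(\frac nd\log\frac1\eta)$ neurons on well-dispersed data. Zhang et al. [4] and Madden and Thrampoulidis [5] prove existence at width about $2n/d$ for smooth activations. The former also find a region without spurious stationary points around a mirrored initialization. Daniely [6] shows that SGD memorizes most of a random sample at width $\tilde O(n/d)$. The arguments for smooth activations in [4, 5] start from a Jacobian of rank $n$. Our networks start with Jacobian rank at most $Kd$, and we never need full rank.

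For quadratic activations, Soltanolkotabi, Javanmard and Lee [9] exclude spurious local minima with $d$ neurons of each sign, on all data. Du and Lee [10] need width about $\sqrt{2n}$ for a regularized and randomly perturbed loss. For generic data with $d\ll n\ll d^2$, Theorem 8 needs only $(1+o(1))n/d$ neurons of each sign.

Several of our tools have earlier sources:

- Studying the index of a scalarized Hessian on the kernel of the Jacobian is classical in control theory [11].
- Liang et al. [12] use a related dimension count for classifiers whose classes lie in different subspaces.
- Excluding low-rank matrices by genericity is familiar from Burer–Monteiro theory [13].
- That a large output scale keeps parameters near their initial values is the principle of lazy training [14].
- Our Gaussian proof treats nearly sparse and spread vectors separately, following [15].

## 5 Conclusion

We showed that signed splitting needs to enlarge a network only finitely often, and that on Gaussian data the number of splittings has the optimal order $n/d$, up to an additive logarithm. Our constants and polynomial exponents are large, and Algorithm 1 takes $r$, $\gamma$ and $B$ as inputs.

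Two questions remain. The first is whether plain gradient descent can replace the trust-region step for general activations. The second is to bound the margin in Theorem 5 iii), which is what Theorem 6 iv) lacks to give $O(n/d)$ at a fixed budget $c$.

## Appendix A. Convergence with Arbitrary Parametric Updates

**Proof of Theorem 1.** Put $\psi(v)=\phi(\theta+\epsilon v)+\phi(\theta-\epsilon v)-2\phi(\theta)$. For $\|v\|\le1$, Taylor's theorem gives

$$
\|\psi(v)\|\le B\epsilon^2,\qquad\|\psi(v)-\epsilon^2D^2\phi(\theta)[v,v]\|\le B\epsilon^3/3.
$$

Since $2c_+-2c_-=1$, the splitting changes $e$ by $Q=w(c_+\psi(v)-c_-\psi(v'))$. Let $t=c|w|\epsilon^2$. We have $c_++c_-=c/2$ and $c_-\ge c/6$. Hence $\|Q\|\le Bt/2$, and by (3),

$$
\langle e,Q\rangle\le-\epsilon^2c_-\|S\|+\frac{EBt\epsilon}6\le-\frac{tE(\gamma_0-B\epsilon)}6\le-\frac{tE\gamma_0}{12}.
$$

As $t\le\gamma_0E/(3B^2)$, we also have $\frac12\|Q\|^2\le tE\gamma_0/24$. So the loss falls by at least $tE\gamma_0/24$, and consequently $E$ falls by at least $t\gamma_0/24$.

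If the first term attains the minimum defining $\epsilon^2$, then $t\ge3\gamma_0^2/(4B^2)$, and $E$ falls by at least $\gamma_0^3/(32B^2)$. Otherwise, the loss is multiplied by at most $1-\gamma_0^2/(36B^2)$. Counting the two kinds of steps proves the bound.

Steps of the first kind require $|w|\le4E/(3c\gamma_0)<E_0/\gamma_0$. If the largest weight is always split, it is at least $c_+^j$ in absolute value after $j$ splittings. This proves the last claim. ∎

## Appendix B. Convergence Analysis of Algorithm 1

Throughout this section, $R=\kappa/4$, $E>0$ and $u=e/E$.

### B.1 Descent Directions

**Lemma B.1.** *Let $\mathcal N$ be a set of $2pK$ neurons as in Theorem 3. Then at least one of the following holds:*

*(a) some $i\in\mathcal N$ has $\|\nabla g_u(\theta_i)\|\ge3\gamma/4$;*

*(b) some nonzero $\Delta$ supported on $\mathcal N$ satisfies $J\Delta=0$ and*

$$
\sum_i\Delta_i^\top S_i\Delta_i\le-\tfrac34\gamma E\sum_i|w_i|\|\Delta_i\|^2.
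$$

**Proof.** Within distance $R$ of a seed, both $\nabla g_u$ and $\nabla^2g_u$ differ from their values at the seed by at most $BR=\gamma/4$. So (A) implies (a).

Suppose (B) holds. For $i\in\mathcal N$ assigned to seed $k$, let $V_i$ be the span of the eigenvectors of $\operatorname{sign}(w_i)\nabla^2g_u(\vartheta_k)$ with eigenvalue at most $-\gamma$. Every $\Delta_i\in V_i$ satisfies $\Delta_i^\top S_i\Delta_i\le-\frac34\gamma E|w_i|\|\Delta_i\|^2$.

Each eigenvalue of $H_u$ of absolute value at least $\gamma$ contributes one dimension to $p$ of these spaces. Hence $\dim\bigoplus_iV_i\ge pr>n$. Since $J$ maps into $\mathbb R^n$, it has a nonzero kernel vector in $\bigoplus_iV_i$. ∎

**Proof of Theorem 3.** Suppose $E>0$. In case (a), $\nabla_{\theta_i}L=w_iE\nabla g_u(\theta_i)\ne0$. In case (b), equation (1) gives $\nabla^2L[\Delta,\Delta]<0$. ∎

### B.2 Acceptance of the Parametric Update

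Call a neuron *heavy* if $|w_i|\ge W$.

**Lemma B.2.** *Suppose every neuron is within distance $R$ of its seed, and $s^2\le R^2W$. Suppose every family has $p$ heavy neurons of each sign, where $pr>n$. Then Step 1 accepts its update.*

**Proof.** Put $\beta=\kappa^2/100$, so that $Bs^2=\beta E$. Let $q(\Delta)=\nabla L[\Delta]+\frac12\nabla^2L[\Delta,\Delta]$, and let $\Gamma=-\min_{\|\Delta\|_w\le s}q(\Delta)$. We first show that

$$
\Gamma\ge\tfrac14\gamma Es^2=\tfrac14\kappa\beta E^2. \tag{4}
$$

Apply Lemma B.1 with $\mathcal N$ consisting of heavy neurons. In case (b), scale $\Delta$ so that $\|\Delta\|_w=s$. Then $q(\Delta)\le-\frac38\gamma Es^2$.

In case (a), let $v$ be the unit vector along $\nabla g_u(\theta_i)$, and move only neuron $i$, by $\Delta_i=-s^2v/w_i$. Then $\|\Delta\|_w^2=s^4/|w_i|\le R^2s^2$, and

$$
q(\Delta)\le-\tfrac34\gamma Es^2+\tfrac12B^2s^4+\tfrac12BER^2s^2\le\Big(-\tfrac34+\tfrac1{200}+\tfrac1{32}\Big)\gamma Es^2.
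$$

This proves (4).

Now let $\Delta$ be the minimizer used by the algorithm. The derivative of $t\mapsto q(t\Delta)$ at $t=1$ is nonpositive, so $\nabla^2L[\Delta,\Delta]\le2\Gamma$. By (1) and (4),

$$
\|J\Delta\|^2\le2\Gamma+BEs^2=2\Gamma+\beta E^2\le6\Gamma/\kappa.
$$

Write the new residual as $e+J\Delta+Q$. Each $\|\Delta_i\|$ is at most $s/\sqrt W\le R$, so the derivative bounds apply along the step. They give $\|Q\|\le Bs^2/2=\beta E/2$, and hence $\|Q\|^2\le\kappa\Gamma/100$ by (4). They also give

$$
\Big|\langle e,Q\rangle-\tfrac12\sum_i\Delta_i^\top S_i\Delta_i\Big|\le\frac{EBRs^2}6\le\frac\Gamma6.
$$

Expanding $\frac12\|e+J\Delta+Q\|^2$, we obtain

$$
\begin{aligned}
L(\boldsymbol\theta+\Delta)-L(\boldsymbol\theta)
&\le-\Gamma+\frac\Gamma6+\|J\Delta\|\|Q\|+\frac12\|Q\|^2\\
&\le-\Gamma\Big(1-\frac16-\frac{\sqrt6}{10}-\frac1{200}\Big)\le-\frac\Gamma2.
\end{aligned}
$$

Finally, $\Gamma/2\ge\kappa\beta L/4=\tau L$. ∎

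### B.3 Counting the Splittings

**Proof of Theorem 4.** Consider any iteration before which no family has been split more than $T$ times.

*The neurons are near their seeds.* The loss never increases. So after $j$ accepted updates the radius $s$ is at most $s_0(1-\tau)^{j/4}$, where $s_0^2/W=\kappa^8/(2\cdot10^8)\le R^2$. Along any line of descent, the total movement due to parametric updates is at most

$$
\frac{s_0}{\sqrt W}\sum_{j\ge0}(1-\tau)^{j/4}\le\frac{4s_0}{\tau\sqrt W}=\frac{1600\,\kappa}{\sqrt2\cdot10^4}<\frac\kappa8. \tag{5}
$$

Splittings contribute at most $T\cdot\kappa/(8T)=\kappa/8$. Hence every neuron is within $R$ of its seed.

*A family split $T$ times has enough heavy neurons.* Until the family contains a neuron with $|w|\ge2W$, each splitting multiplies its largest absolute weight by $c_+>1$. This takes at most $T_0$ splittings, and such a neuron is present ever after.

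The remaining splittings, at least $\lceil n/r\rceil$ in number, act on neurons with $|w|\ge2W$. Since $c_->1/2$, each produces two heavy neurons of each sign and removes one neuron. The first leaves at least two heavy neurons of each sign, and each later one raises both counts by at least one. So there are at least $p=\lceil n/r\rceil+1$ of each sign, and $pr>n$.

*Conclusion.* A family could be split for the $(T+1)$-st time only after every family had been split $T$ times. From that point on, Lemma B.2 shows that every update is accepted. Thus there are at most $KT$ splittings, and every other iteration multiplies the loss by at most $1-\tau$. By (5) the parameters converge, and by continuity the limit has zero loss. Each splitting adds three neurons. ∎

**Proof of Theorem 6.** We apply Theorem 4 in each case. For i), inequality (3) gives splitting rank $1$. Part ii) follows from Theorem 5 i) and $k_n<\sqrt{2n}$.

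For iii), Theorem 5 ii) gives $\tau^{-1}=n^{O(1)}$ and $W\le n^{O(1)}E_0$, which bounds $T_0$ as claimed.

For iv), Theorem 5 iii) gives $K\lceil n/r\rceil\le2n/d+K$. The number $W$ does not depend on $c$, and $c\ge8W/w_{\min}$ implies $T_0\le1$. Finally, $2K\le32n/d^2+2\le2n/d+2$. ∎

**Proof of Proposition 7.** The predictions of a network with $m$ neurons are a $C^1$ function of $m(d+1)$ parameters. If $m(d+1)<n$, the image of this function is a null set.

For the second claim, one splitting multiplies $\sum_i|w_i|$ by at most $c$, while interpolation requires $\sum_i|w_i|\ge\|y\|_\infty$. ∎

## Appendix C. Derivation of the Splitting Rank

Write $M(a)=\sum_\ell a_\ell x_\ell x_\ell^\top$, and let $s_r(\cdot)$ denote the $r$-th largest singular value. We say that $X$ is in *general position* if any $d$ of its rows are linearly independent. Such matrices form an open set of full measure.

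### C.1 Generic Inputs and One Seed

**Lemma C.1.** *Let $\Omega$ be an open subset of a Euclidean space, and let $U$ be a manifold of dimension $\nu$. Let $F$ be a smooth map from $\Omega\times U$ to $q$-tuples of symmetric matrices, with surjective derivative everywhere. Then, for almost every $\omega$ and all $u\in U$, the coranks $j_1,\dots,j_q$ of the matrices in $F(\omega,u)$ satisfy $\sum_k j_k(j_k+1)/2\le\nu$.*

**Proof.** Symmetric matrices of corank $j$ form a submanifold of codimension $j(j+1)/2$, cut out locally by the vanishing of a Schur complement. So the set of $(\omega,u)$ with prescribed coranks is a submanifold of codimension $\sum_kj_k(j_k+1)/2$. If this exceeds $\nu$, its dimension is less than $\dim\Omega$, and its projection to $\Omega$ is null. ∎

**Lemma C.2.** *For almost every $X$, every $a$ with at least $d$ nonzero entries satisfies $\operatorname{rank}M(a)\ge d-k_n$.*

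**Proof.** Fix $I\subseteq[n]$ with $|I|\ge d$. Let $\Omega$ be the set of $X$ in general position, and let $U$ be the set of unit vectors with support exactly $I$.

Suppose a symmetric matrix $A$ is orthogonal to the image of the derivative of $X\mapsto M(a)$. Then $2a_\ell Ax_\ell=0$ for all $\ell\in I$, and therefore $A=0$. So Lemma C.1 applies, and the corank $j$ satisfies $j(j+1)/2\le|I|-1<n$. There are finitely many sets $I$. ∎

**Proof of Theorem 5 i).** Let $u\ne0$ satisfy $\nabla g_u(\vartheta)=0$. Since $\sigma'(\vartheta^\top x_\ell)\neq 0$, general position forces $u$ to have more than $d$ nonzero entries. Apply Lemma C.2 to $a_\ell=u_\ell\sigma''(\vartheta^\top x_\ell)$. The condition $n\le d(d+1)/2$ ensures that $d-k_n\ge1$. ∎

### C.2 Gaussian Inputs

In this subsection, $r=\lceil\delta d/20\rceil$, $q_0=\lfloor d/4\rfloor$, and $d$ is large in terms of $\delta$. Let $\mathcal E$ be the event that all of the following hold:

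1. $\|X\|_F\le2n$.
2. For $q\in\{q_0,d\}$, every submatrix formed by $2q$ rows and the first $q$ columns has smallest singular value at least $n^{-3}$.
3. $\|X^\top b\|\ge n^{-3}\|b\|$ whenever $b$ has at most $2q_0$ nonzero entries.

Consider a standard Gaussian matrix with $q\le n$ columns and at least $2q$ rows. If its smallest singular value is below $n^{-3}$, then some column lies within $n^{-5/2}$ of the span of the others. This span has codimension at least $q$, so the probability is at most $qn^{-5q/2}$.

Items 2 and 3 each involve at most $n^{2q}$ such matrices for the relevant $q$; in item 3 we transpose and take $q=2q_0$. Together with the chi-square tail bound for item 1, this gives $\mathbb P(\mathcal E^c)\le e^{-2d}$. On $\mathcal E$,

$$
\|M(a)\|\le4n^2\|a\|_\infty\quad\text{for all }a. \tag{6}
$$

For $q\in\{q_0,d\}$ and $0<\alpha\le1$, let $\mathcal A_q(\alpha)$ be the set of $a$ with $\|a\|\le1$ that have at least $2q$ entries of absolute value at least $\alpha$. When $q=q_0$, we also require that $a$ have at most $2d$ nonzero entries.

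**Lemma C.3.** *There is an absolute constant $C\ge1$ with the following property. For $t=(\alpha/n)^{C/\delta}$, the probability that $\mathcal E$ holds and $s_r(M(a))\le t$ for some $a\in\mathcal A_q(\alpha)$ is at most $e^{-d^2}$.*

**Proof.** Put $\nu=2d$ if $q=q_0$, and $\nu=n$ if $q=d$. We use two deterministic nets.

First, $\mathcal A_q(\alpha)$ contains a $t/(4n^2)$-net of size at most $2^n(12n^2/t)^\nu$.

Second, consider the $q\times q$ matrices $\sum_{i=1}^r\pm v_iv_i^\top$ with $\|v_i\|\le2n$. Rounding each $v_i$ to accuracy $t/(4nr)$ gives a $t$-net for these matrices in operator norm, of size at most $(48n^3/t)^{rq}$.

Suppose $\mathcal E$ holds and $s_r(M(a))\le t$. The leading $q\times q$ block of $M(a)$ has norm at most $4n^2$ and $r$-th singular value at most $t$. It is therefore within $t$ of a matrix of the form just considered. By (6), there are net points $a'$ and $Y$ with

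$$
|M(a')_{ij}-Y_{ij}|\le3t\qquad(1\le i<j\le q). \tag{7}
$$

Fix $a'$ and $Y$, and reveal the columns $G_1,\dots,G_q$ of $X$ in order. We have $M(a')_{ij}=G_i^\top\operatorname{diag}(a')G_j$. Let $\mathcal F_j$ be the event that $\operatorname{diag}(a')[G_1,\dots,G_{j-1}]$ has smallest singular value at least $\alpha n^{-3}$. It depends only on the first $j-1$ columns, and $\mathcal E$ implies it.

Conditionally on those columns, on $\mathcal F_j$, the vector $(M(a')_{ij})_{i<j}$ is Gaussian with covariance at least $\alpha^2n^{-6}I$. It lies in a given cube of side $6t$ with probability at most $(6tn^3/\alpha)^{j-1}$. Hence (7) and all the $\mathcal F_j$ hold together with probability at most $(6tn^3/\alpha)^{q(q-1)/2}$.

Summing over both nets bounds the probability in the lemma by

$$
(n/\alpha)^{C_1d^2}\;t^{\,q(q-1)/2-\nu-rq},
$$

where $C_1$ is an absolute constant. For $q=d$, the exponent of $t$ is at least $\frac{19}{20}\delta d^2-O(d)$. For $q=q_0$, it is at least $d^2/40-O(d)$. Both exceed $\delta d^2/100$, so $C=100(C_1+1)$ suffices. ∎

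**Proof of Theorem 5 ii).** Let $N=nH/h$. Apply Lemma C.3 with $q=q_0$ and $\alpha_1=N^{-5}$, and call the threshold $t_1$. Apply it again with $q=d$ and $\alpha_2=t_1/(8n^2)$, and call the threshold $t_2$. Then $\alpha_2\le\alpha_1$ and $N^{-O_\delta(1)}\le t_2\le t_1/2$. With probability at least $1-e^{-d}$, the event $\mathcal E$ holds and neither exceptional event occurs. We work on this event.

We claim that $s_r(M(a))\ge t_2$ whenever $\|a\|\le1$ and at least $2q_0$ entries of $a$ have absolute value at least $\alpha_1$. If at least $2d$ entries have absolute value at least $\alpha_2$, then $a\in\mathcal A_d(\alpha_2)$ and the claim holds. Otherwise, set to zero the entries of absolute value below $\alpha_2$. The result lies in $\mathcal A_{q_0}(\alpha_1)$, and by (6) the matrix changes by at most $t_1/2$. This proves the claim.

Now fix an admissible seed and a unit vector $u$. Put $b_\ell=u_\ell\sigma'(\vartheta^\top x_\ell)$, so that $\|b\|\ge h$. Let $I$ index the $2q_0$ largest entries of $b$ in absolute value, and let $b_*=\min_{\ell\in I}|b_\ell|$. Then

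$$
\|X^\top b\|\ge n^{-3}\|b_I\|-2n\|b_{I^c}\|\ge n^{-3}h-3n^{3/2}b_*.
$$

If $b_*\le hn^{-5}$, this gives $\|\nabla g_u(\vartheta)\|\ge hn^{-7/2}/2$.

Otherwise, put $a_\ell=u_\ell\sigma''(\vartheta^\top x_\ell)/H$. Then $\|a\|\le1$, and $|a_\ell|\ge(h/H)^2n^{-5}\ge\alpha_1$ for $\ell\in I$. The claim gives $s_r(\nabla^2g_u(\vartheta))\ge Hn^{-1/2}t_2$.

Thus Definition 2 holds with $\gamma=HN^{-O_\delta(1)}$. Finally, $\|D^j\phi\|\le H\max_\ell\|x_\ell\|^j\le H(2n)^3$ for $j=1,2,3$. ∎

### C.3 Generic Inputs and Several Seeds

**Proof of Theorem 5 iii).** Put $d'=d-1$, and write $x=(t,z)\in\mathbb R\times\mathbb R^{d'}$. Up to the factor $n^{-1/2}$, the matrix

$$
N_k(u)=\sum_\ell u_\ell\sigma''(\vartheta_k^\top x_\ell)z_\ell z_\ell^\top
$$

is a submatrix of $\nabla^2g_u(\vartheta_k)$. Let $j_k$ be its corank.

*Step 1: surjectivity.* Fix $\mathcal K\subseteq[K]$ of size $q$, and $I\subseteq[n]$ with $|I|\ge qd'$. Let $u$ have support $I$. A tuple $A=(A_k)_{k\in\mathcal K}$ of symmetric matrices annihilates the image of the derivative of $X\mapsto(N_k(u))_{k\in\mathcal K}$ exactly when

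$$
\nabla F_A(x_\ell)=0\ \text{ for all }\ell\in I,\qquad F_A(x):=\sum_{k\in\mathcal K}\sigma''(\vartheta_k^\top x)\,z^\top A_kz. \tag{8}
$$

This is a linear system in $A$. Its coefficients are analytic in the inputs and seeds, and do not involve $u$. We exhibit one choice of inputs and seeds for which it forces $A=0$.

Take $\vartheta_k=(\beta_k,0)$ with distinct $\beta_k>0$. The functions $t\mapsto\sigma''(\beta_kt)$ are linearly independent. Indeed, $\sigma''$ has infinitely many nonzero Taylor coefficients at $0$. So a linear relation with coefficients $\xi_k$ gives $\sum_k\xi_k\beta_k^j=0$ for infinitely many $j$. This forces $\xi=0$, since otherwise the largest $\beta_k$ with $\xi_k\neq0$ dominates.

Hence there are $t_1,\dots,t_q$ for which the matrix $(\sigma''(\beta_kt_i))$ is invertible. Let the points indexed by $I$ include all $(t_i,z)$ with $z$ a standard basis vector. The $z$-components of (8) read $\sum_k\sigma''(\beta_kt_i)A_kz=0$, which gives $A=0$.

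Some maximal minor of (8) is therefore a nonzero analytic function. It is nonzero on an open set of full measure, and we apply Lemma C.1 there. Taking all $I$ and $\mathcal K$, we conclude that for almost all inputs and seeds, and all $u\neq0$,

$$
\sum_{k\in\mathcal K}j_k^2\le2|\operatorname{supp}u|\qquad\text{whenever }|\mathcal K|\,d'\le|\operatorname{supp}u|. \tag{9}
$$

*Step 2: averaging.* Almost everywhere, $X$ is in general position and $\sigma'(\vartheta_1^\top x_\ell)\ne0$ for all $\ell$. So any $u\ne0$ with $\nabla g_u(\vartheta_1)=0$ has support size $\nu>d$. Average (9) over all sets $\mathcal K$ of size $q=\min(K,\lfloor\nu/d'\rfloor)$. Since $\lfloor\nu/d'\rfloor\ge\nu/(2d')$ and $d\ge25$,

$$
\frac1K\sum_kj_k^2\le\frac{2\nu}q\le\max\Big(\frac{2n}K,\,4d'\Big)\le(0.4d)^2.
$$

By the Cauchy–Schwarz inequality, $\operatorname{rank}H_u\ge\sum_k(d'-j_k)\ge K(0.6d-1)\ge Kd/2$. ∎

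## Appendix D. Convergence for Quadratic Activations

**Proof of Theorem 8.** If $n\ge d^2/4$, then $d\le4n/d$. Otherwise $d-k_n>d/4$. This proves the bound on $p_0$.

By discarding zero weights and rescaling the $\theta_i$, we may assume $w_i=\pm1$. Take $X$ in general position and satisfying Lemma C.2. For $|I|<d$, let $Z_I$ be the orthogonal complement of $\{x_\ell:\ell\in I\}$. For each sign vector $w$, consider the map

$$
\Phi_{w,I}:Z_I^m\to\mathbb R^{I^c},\qquad\boldsymbol\theta\mapsto(f(x_\ell))_{\ell\notin I}.
$$

There are countably many such maps. By Sard's theorem, for almost every $y$, the vector $y_{I^c}$ is a regular value of $\Phi_{w,I}$ for all $w$ and $I$.

Consider a second-order stationary point with $e\ne0$, and let $I=\operatorname{supp}e$. Here $S_i=2n^{-1/2}w_iM(e)$. In each of the following cases we find $\Delta$ with $J\Delta=0$ and $\sum_i\Delta_i^\top S_i\Delta_i<0$, which contradicts $\nabla^2L\succeq0$ by (1).

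*Case 1: $|I|\ge d$.* Then $\operatorname{rank}M(e)\ge d-k_n\ge1$. If $p_0=\lceil n/(d-k_n)\rceil$, the negative eigenspaces of the $S_i$ have total dimension at least $(p_0+1)(d-k_n)>n$. Their direct sum contains a nonzero vector of $\ker J$.

If instead $p_0=d$, we use linear dependence among neurons of one sign, in the spirit of [9]. Choose $v$ with $v^\top M(e)v\ne0$. More than $d$ neurons satisfy $w_iv^\top M(e)v<0$. So there is a nonzero vector $\xi$, supported on these neurons, with $\sum_iw_i\xi_i\theta_i=0$. Take $\Delta_i=\xi_iv$.

*Case 2: $|I|<d$.* Stationarity gives $\sum_{\ell\in I}e_\ell(\theta_i^\top x_\ell)x_\ell=0$, so $\theta_i\in Z_I$ for every $i$. In particular, the rows of $J$ indexed by $I$ vanish. Also $\Phi_{w,I}(\boldsymbol\theta)=y_{I^c}$, so by regularity $J$ maps $Z_I^m$ onto $\mathbb R^{I^c}$.

Choose $\ell\in I$ and a neuron $i$ with $w_ie_\ell<0$. Choose $v$ with $v^\top x_\ell=1$ and $v^\top x_{\ell'}=0$ for the other $\ell'\in I$. Displace neuron $i$ by $v$, and add an element of $Z_I^m$ so that the total displacement $\Delta$ satisfies $J\Delta=0$. Since $M(e)$ vanishes on $Z_I$,

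$$
\sum_j\Delta_j^\top S_j\Delta_j=2n^{-1/2}w_ie_\ell<0.
$$

This proves the first assertion. The second follows because $p_0$ quartet splittings leave at least $p_0+1$ neurons of each sign. ∎

## Appendix E. Derivation of the Optimal Triplet Splitting

**Proof of Proposition 9.** Put $\mu=(c-1)/(c+1)$, so that the third term is $(1+\mu)\lambda_{\min}-\mu\lambda_{\max}$. Let $\omega\le(c-1)/2$ be the total absolute value of the negative weights. The positive weights then sum to $1+\omega$.

The first two terms are attained by the schemes of [2]. These use weights $(c_+,c_+,-2c_-)$ with directions $(v_{\min},-v_{\min},0)$, and weights $(-c_-,-c_-,2c_+)$ with directions $(v_{\max},-v_{\max},0)$.

If $S$ is semidefinite, dropping the nonnegative summands of the objective shows that one of these two schemes is optimal. The third term is then no smaller, because $1+\mu\le(c+1)/2$ and $\mu\le(c-1)/2$.

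Now let $\lambda_{\min}<0<\lambda_{\max}$. The third term is attained by

$$
w=(c_+,c_+,-2c_-),\qquad\delta_{1,2}=\pm\sqrt{1-\mu^2}\,v_{\min}+\mu v_{\max},\qquad\delta_3=v_{\max}.
$$

For the lower bound, let $A=\sum_iw_i\delta_i\delta_i^\top$, and let $\alpha,\beta\ge0$ be the traces of its positive and negative parts. The objective is at least $\alpha\lambda_{\min}-\beta\lambda_{\max}$.

*No negative weight.* Then $\beta=0$ and $\alpha\le1$, so the objective is at least the first term.

*Exactly one positive weight.* The constraint $\sum w_i\delta_i=0$ and the Cauchy–Schwarz inequality give $A\preceq0$. Then $\alpha=0$ and $\beta\le\omega$, so the objective is at least the second term.

*Two positive weights and $w_3=-\omega<0$.* The same constraint and inequality give

$$
w_1\delta_1\delta_1^\top+w_2\delta_2\delta_2^\top\succeq\frac{\omega^2}{1+\omega}\delta_3\delta_3^\top,\qquad\text{so}\qquad A\succeq-\mu'\delta_3\delta_3^\top,
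$$

where $\mu'=\omega/(1+\omega)\le\mu$. With $t=\|\delta_3\|^2$, we obtain $\beta\le\mu't$ and $\alpha=\operatorname{tr}A+\beta\le1+\omega-\omega t+\mu't$.

The resulting lower bound on the objective is affine in $t\in[0,1]$. At $t=0$ it equals $(1+\omega)\lambda_{\min}$, which is at least the first term. At $t=1$ it equals $(1+\mu')\lambda_{\min}-\mu'\lambda_{\max}$, which is at least the third. ∎
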